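# Two Identical Dubins Cars and a Conic Sensor: A Short Derivation of the Strategies Near the Game's End

Claude

*Autonomous unpublished manuscript*

**Abstract.** A car that watches another vehicle through a forward-facing sensor must steer and aim with a single control. Ruiz studied the game in which a Dubins car tries to leave, in minimum time, the conic field of view of an identical car. From Isaacs' necessary conditions he obtained the strategies near the game's end, an Evader's Universal Surface, a Transition Surface, and a barrier lying partly outside the playing space. We give a short proof of these results, correcting one borderline case. The two switching functions are the signed distances from the two cars to one fixed line, so every trajectory follows from the way a circle meets that line. The pursuer's switching time, previously computed numerically, comes out in closed form. We also prove that the strategies form a saddle point near the usable part, away from the cone's apex, and that the pursuer prevents escape forever from a set of states with nonempty interior. As in Ruiz's work, the Transition Surface is established for trajectories satisfying the necessary conditions.

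## 1 Introduction

Keeping a moving target in view is a basic problem for a mobile robot. When the target resists, the problem becomes a differential game. In the version posed by Ruiz [1], both players are Dubins cars with unit speed and unit turning radius. The pursuer sees an unbounded cone of half-angle $\phi_d\in(0,\pi/2)$ around its heading. The evader minimizes the time at which it leaves the cone, and the pursuer maximizes that time.

The analysis in [1] follows Isaacs' method [2] in a frame attached to the pursuer. The state and costate equations are integrated separately for seven families of trajectories, and the pursuer's switches are located numerically.

We work instead in a frame that is fixed in the plane. Draw the line through the escape point perpendicular to the final edge of the cone. The necessary conditions say exactly that *each car turns right when it is on one side of this line, and left when it is on the other*. On the Universal Surface the evader drives along the line. At the Transition Surface the pursuer crosses it.

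Section 2 reviews earlier work. Sections 3 and 4 describe the game and its terminal states. Section 5 states the main theorem and derives the strategies, and Section 6 treats the barrier. Section 7 compares the proof with that of [1], and Section 8 concludes.

## 2 Related work

In [1], the game studied here is introduced and its main results are obtained. They are not stated there as a formal theorem, so we collect them in Theorem 1. The trajectories called time-optimal in [1] are those that satisfy Isaacs' necessary conditions. We call them *extremals*.

In [3], shortest paths of a single Dubins car are derived from Pontryagin's principle. That approach gives the classical fact that the inflection points and straight segments of an optimal path lie on one line. Lemma 1 is the two-player form of this idea.

In [4] and [5], two identical cars play a capture game and a surveillance game with a circular sensor, respectively. In [6], the sensor is a cone but the evader is omnidirectional. In [7], turning circles and reachable sets are used to solve a capture game with a superior pursuer.

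In [8] and [9], conic games against an omnidirectional evader that is no faster than the pursuer are solved for Reeds–Shepp and differential-drive pursuers. The closer of the two to our argument is [8]. It uses a frame rotating with the costate to obtain an explicit steering switching function, and it expresses the escape time as a root of one scalar equation. Both devices have counterparts below. Neither paper treats an evader with bounded curvature.

Section 6.2 uses the old idea of following the opponent's track [10]. Following with a constant delay is also a standard technique in leader–follower control; see, for example, [11].

### 2.1 Contributions

- We derive the primary solution, both singular surfaces and the barrier of [1] from one lemma, with no numerical step.
- We give the switching time in closed form. The switch occurs inside the cone on some primary extremals for every $\phi_d$, and on some tributaries of the Universal Surface exactly when $\phi_d>\pi/6$.
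- We prove that the strategies are optimal against all opposing controls near the usable part, away from the apex.
- We exhibit a set with nonempty interior from which the pursuer wins. This rules out one of the two alternatives left open in [1].

## 3 Problem definition

We identify the plane with $\mathbb C$, measuring arguments clockwise, and write $\langle u,v\rangle=\operatorname{Re}(\bar uv)$. The pursuer has position $P$ and heading $a$. The evader has position $E$ and heading $b$. They obey

$$
\dot P=e^{ia},\qquad \dot a=-\nu_p,\qquad \dot E=e^{ib},\qquad \dot b=-\nu_e, \tag{1}
$$

with measurable controls $\nu_p,\nu_e\in[-1,1]$. The value $-1$ is a right turn and $+1$ is a left turn.

The reduced state of [1] is $z=y+ix=e^{-ia}(E-P)$ together with $\theta=b-a$ modulo $2\pi$. It satisfies

$$
\dot z=i\nu_pz+e^{i\theta}-1,\qquad \dot\theta=\nu_p-\nu_e. \tag{2}
$$

The field of view is the closed convex cone $K=\{re^{i\phi}:r\ge0,\ |\phi|\le\phi_d\}$, where $0<\phi_d<\pi/2$. The payoff is the escape time $\inf\{t\ge0:z(t)\notin K\}$.

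The reflection $(z,\theta,\nu_p,\nu_e)\mapsto(\bar z,-\theta,-\nu_p,-\nu_e)$ exchanges the two edges of $K$. It therefore suffices to study trajectories that end on the right edge.

## 4 Terminal conditions

The outward normal of the right edge is $n=ie^{i(a+\phi_d)}$. The evader's signed distance to the line of that edge is

$$
g=\langle E-P,n\rangle=\operatorname{Im}(e^{-i\phi_d}z),
$$

and $g\le0$ on $K$. Define

$$
R(\theta)=\sin(\theta-\phi_d)+\sin\phi_d,\qquad m(\theta)=\cos(\theta-\phi_d)-\cos\phi_d .
$$

By (2),

$$
\dot g=\nu_p\operatorname{Re}(e^{-i\phi_d}z)+R(\theta). \tag{3}
$$

At the state $(z_d,\theta_d)$ with $z_d=r_de^{i\phi_d}$, the least value of $\dot g$ is $R(\theta_d)-r_d$. It is nonnegative exactly when

$$
0\le\theta_d\le\pi+2\phi_d,\qquad 0\le r_d\le R(\theta_d). \tag{4}
$$

The states (4) with $r_d<R(\theta_d)$ form the *usable part* (UP). Those with $r_d=R(\theta_d)$ form its *boundary* (BUP). For any state (4), set

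$$
\beta=\theta_d-\phi_d,\qquad \sigma=\arcsin(r_d-\sin\phi_d),\qquad \tau_s=\pi-\phi_d+\sigma. \tag{5}
$$

Then $-\pi/2<\beta<3\pi/2$ and

$$
-\phi_d\le\sigma\le\arcsin(\sin\beta). \tag{6}
$$

## 5 Motion strategies

Let $t_f$ be the final time and $\tau=t_f-t$ the retro-time. A prime denotes $d/d\tau$.

### 5.1 Optimal controls

With costates $\lambda=\lambda_y+i\lambda_x$ and $\lambda_\theta$, the Hamiltonian is

$$
\langle\lambda,\dot z\rangle+\lambda_\theta\dot\theta=\nu_pS-\nu_e\lambda_\theta+\langle\lambda,e^{i\theta}-1\rangle,\qquad S=\langle\lambda,iz\rangle+\lambda_\theta .
$$

We omit the constant running cost, which only fixes a positive scale factor of the costate. The costate equations and transversality conditions are

$$
\dot\lambda=i\nu_p\lambda,\qquad \dot\lambda_\theta=-\langle\lambda,ie^{i\theta}\rangle,\qquad \lambda(t_f)=-ie^{i\phi_d},\qquad \lambda_\theta(t_f)=0. \tag{7}
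$$

An *extremal* is a solution of (2) and (7) that ends at a state (4) and along which the pursuer maximizes and the evader minimizes the Hamiltonian. That is, almost everywhere,

$$
\nu_pS=|S|,\qquad \nu_e\lambda_\theta=|\lambda_\theta|. \tag{8}
$$

We do not require an extremal to stay in $K$, since whether it does is part of the question. The standard construction of the barrier consists of the extremals that end on the BUP.

**Theorem 1.** *Let $0<\phi_d<\pi/2$.*

**(a) Strategies.** *The extremals ending at a state (4) have the following controls. Their arcs are given by formula (10).*

- *The pursuer uses $\nu_p=-1$ for $0<\tau<\tau_s$. If $r_d<1+\sin\phi_d$, as is always the case on the UP, it uses $\nu_p=+1$ for $\tau_s<\tau<\tau_s+\pi+2\sigma$. The states at this switch form the Transition Surface.*
- *If $\beta\ne\pi/2$, the evader uses $\nu_e=\operatorname{sgn}(\beta-\pi/2)$ for $0<\tau<\tau_e$, where $\tau_e=\pi+2\arcsin(\sin\beta)\ge\tau_s$. Up to $\tau_s$, this is the primary solution.*
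- *If $\beta=\pi/2$, the evader uses $\nu_e=0$ for $0<\tau<\tau_{US}$ (the Evader's Universal Surface). It uses a constant $\nu_e=\pm1$ for $\tau_{US}<\tau<\tau_{US}+2\pi$ (a tributary). Every $\tau_{US}\in[0,\infty]$ and both signs occur.*

**(b) Optimality near the end.** *Fix a state of the UP with $r_d>0$. From every sufficiently close state with $z\in\operatorname{int}K$, some extremal leading to the UP is a saddle point: each player's control is the unique best reply to the other's. Every sufficiently short extremal ending at the fixed state lies in $K$ and is such a saddle point.*

**(c) Transition Surface.** *For a nonempty open subset of the UP, the primary extremals satisfy $z\in\operatorname{int}K$ for $0<\tau\le\tau_s$. An extremal with $\beta=\pi/2$ and $0<\tau_{US}<\tau_s$ having this property exists if and only if $\phi_d>\pi/6$.*

**(d) Barrier.** *An extremal ending on the BUP*

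- *lies in $\operatorname{int}K$ for $0<\tau\le\tau_s$ if $0<\theta_d<2\phi_d$;*
- *rests at its terminal state for $0\le\tau\le\tau_s$ if $\theta_d\in\{0,2\phi_d\}$;*
- *lies outside $K$ for all small $\tau>0$ if $2\phi_d<\theta_d\le\pi+2\phi_d$.*

### 5.2 Costate equation

Given a trajectory ending at a state (4), choose the fixed frame in which $P(t_f)=0$ and $a(t_f)=-\phi_d$. We call it the *terminal frame*. In this frame the final right edge is the positive real axis, $E(t_f)=r_d$, and $b(t_f)=\beta$. Let $\ell$ be the line of points with real part $r_d$.

**Lemma 1.** *In the terminal frame,*

$$
S=\operatorname{Re}P-r_d,\qquad \lambda_\theta=\operatorname{Re}E-r_d .
$$

*Proof.* The function $\lambda=-ie^{-ia}$ satisfies its equation and terminal condition in (7). Hence $\dot\lambda_\theta=\cos b=\operatorname{Re}\dot E$. Since $\lambda_\theta(t_f)=0$, this gives the second formula. Finally, $\langle\lambda,iz\rangle=-\operatorname{Re}(E-P)$, which gives the first. ∎

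The two players therefore decouple and obey the same rule. If a car has heading $h$, control $\nu$, and signed distance $q$ to $\ell$, conditions (1) and (8) read

$$
q'=-\cos h,\qquad h'=\nu,\qquad \nu=\operatorname{sgn}q\ \text{ wherever } q\ne0. \tag{9}
$$

Off $\ell$, the car moves on a unit circle. Since $q$ is $C^1$, a car that meets $\ell$ transversally crosses it and reverses its turn.

### 5.3 Primary solution and singular surfaces

*Proof of Theorem 1(a).* **The pursuer.** At $\tau=0$ we have $S=-r_d\le0$ and $S'=-\cos\phi_d<0$. So $\nu_p=-1$ and $a=-\phi_d-\tau$ up to the first positive zero of

$$
S=\sin\phi_d-r_d-\sin(\phi_d+\tau)=-\sin\sigma-\sin(\phi_d+\tau).
$$

That zero is at $\phi_d+\tau=\pi+\sigma$, that is, at $\tau_s$. There $S'=\cos\sigma$, which is positive when $r_d<1+\sin\phi_d$. The pursuer then crosses $\ell$ and uses $\nu_p=+1$. From that point $S=\sin\sigma+\sin(\tau-\tau_s-\sigma)$, which stays positive for a retro-time $\pi+2\sigma$.

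**The evader, ending transversally to $\ell$.** Let $\beta\neq\pi/2$. For small $\tau>0$, the sign of $\lambda_\theta$ is that of $-\cos\beta$. So $\nu_e=\operatorname{sgn}(\beta-\pi/2)$ up to the first positive zero of

$$
\lambda_\theta=\nu_e\bigl(\sin\beta-\sin(\beta+\nu_e\tau)\bigr).
$$

That zero is $\tau_e$, and $\tau_e\ge\tau_s$ by (6).

**The evader, ending tangentially to $\ell$.** Let $\beta=\pi/2$ and $q=\lambda_\theta$. By (9), the Lipschitz function $|q|+\sin b$ has derivative zero where $q\ne0$. The same holds at almost every zero of $q$, because $\cos b=-q'=0$ at almost every such point. Thus $|q|+\sin b\equiv1$.

The evader can therefore be on $\ell$ only with heading $\pi/2$, and each excursion from $\ell$ is a full circle. In retro-time it drives along $\ell$, with $\nu_e=0$, until its first excursion begins at some $\tau_{US}\in[0,\infty]$. Conversely, leaving $\ell$ at any $\tau_{US}$ with $\nu_e=\pm1$ gives $q=\nu_e(1-\cos(\tau-\tau_{US}))$, which satisfies (9).

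**The trajectories.** Put $A_\nu(s)=\int_0^se^{i\nu u}\,du$. Thus $A_0(s)=s$ and $A_\nu(s)=(e^{i\nu s}-1)/(i\nu)$ for $\nu=\pm1$. Consider an arc of duration $s$ with constant controls that ends at $(z_0,\theta_0)$. Relative to the pursuer's pose at the end of the arc, the pursuer starts at $-A_{\nu_p}(s)$ with heading $\nu_ps$. The evader starts at $z_0-e^{i\theta_0}A_{\nu_e}(s)$ with heading $\theta_0+\nu_es$. So the arc starts at

$$
z=e^{-i\nu_ps}\bigl(z_0+A_{\nu_p}(s)-e^{i\theta_0}A_{\nu_e}(s)\bigr),\qquad \theta=\theta_0+(\nu_e-\nu_p)s. \tag{10}
$$

∎

The imaginary and real parts of (10) give all seven trajectory formulas of [1, Sections 5 and 6]. One takes $(z_0,\theta_0)$ on the UP, the BUP, the Universal Surface or the Transition Surface.

### 5.4 Optimality near the game's end

The remaining arguments rest on one elementary bound.

**Lemma 2.** *Let $v$ be a unit vector and $h:[0,s]\to\mathbb R$ a 1-Lipschitz function. Let $\omega\in[0,\pi]$ be the angle between $e^{ih(0)}$ and $v$. Then*

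$$
\Bigl\langle\int_0^se^{ih(u)}\,du,\ v\Bigr\rangle\le\int_0^s\cos\bigl(\max(\omega-u,0)\bigr)\,du .
$$

*Equality holds if $e^{ih}$ turns toward $v$ at unit rate and stops once aligned with it. If $\omega<\pi$, it holds only then.*

*Proof.* The angle between $e^{ih(u)}$ and $v$ is at least $\max(\omega-u,0)$, and the cosine is strictly decreasing on $[0,\pi]$. ∎

*Proof of Theorem 1(b).* Start the clock at $t=0$ and let the motion continue after escape. For $0\le t\le T$, put

$$
w(t)=e^{-i(a(t)+\phi_d)}\bigl(E(T)-P(t)\bigr).
$$

There are $\varepsilon\in(0,\pi-2\phi_d)$ and a neighborhood $N$ of the fixed state with the following properties. For all initial states in $N$, all controls, and all $0\le t\le T\le\varepsilon$:

1. $\dot g$ exceeds a fixed positive constant, and $z$ stays strictly on the inner side of the left edge's line.
2. $\operatorname{Re}\bigl(e^{-i(T-t)}w(t)\bigr)>0$.
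3. $e^{ib(t)}\ne-n(T)$.

Indeed, at the fixed state with $t=T=0$ we have $\dot g\ge R(\theta_d)-r_d>0$, $w=r_d>0$ and $|\beta-\pi/2|<\pi$. Since velocities are bounded, the properties follow by continuity. After shrinking $N$, we also have $g(\varepsilon)>0$ for all controls. From an initial state in $N$ with $g(0)<0$, the escape time is then the unique zero of the increasing function $g$ on $[0,\varepsilon]$.

Let $F(T)$ be the largest value of $g(T)$ that the evader can obtain against $\nu_p\equiv-1$. By Lemma 2 and property 3, $F$ is continuous and the maximizing control $\nu_e^T$ is unique. This control turns toward $n(T)$ and goes straight once aligned. Since $F(0)<0<F(\varepsilon)$, the function $F$ has a zero. For any zero $T$, the pair $(-1,\nu_e^T)$ has escape time $T$.

If the evader alone deviates on $[0,T]$, then $g(T)<0$, so it escapes later.

If the pursuer alone deviates, then $E(T)$ is unchanged and

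$$
\dot w=-iw-e^{-i\phi_d}+i(1+\nu_p)w .
$$

Now $g(T)=\operatorname{Im}w(T)$, and this vanishes for $\nu_p\equiv-1$. Variation of constants and property 2 give

$$
g(T)=\int_0^T(1+\nu_p)\operatorname{Re}\bigl(e^{-i(T-t)}w(t)\bigr)\,dt>0 .
$$

So the evader escapes earlier, and the pair is a saddle point.

This play ends on the UP by (3) and property 1. In the terminal frame $n(T)=i$, so the evader turns toward the heading $\pi/2$ and keeps it if it gets there. As $T<\pi-2\phi_d\le\tau_s$, the play is one of the extremals in (a).

Conversely, a sufficiently short extremal ending at the fixed state starts in $N$, and it lies in $K$ by property 1. Let $T$ be its duration. By (a) and property 3, its controls are $(-1,\nu_e^T)$. Hence $F(T)=0$, and it is a saddle point. ∎

Both guarantees are achieved by open-loop controls. They therefore hold whatever information the opponent uses.

### 5.5 Transition Surface inside the playing space

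Write $R=R(\theta_d)$ and $m=m(\theta_d)$. When both cars turn right, $\theta\equiv\theta_d$ and (2) becomes $\dot z=-i(z-c)$, where

$$
c=c(\theta_d)=i(1-e^{i\theta_d})=2\sin(\theta_d/2)\,e^{i\theta_d/2}=e^{i\phi_d}(R-im).
$$

The reduced state then moves on the circle

$$
z=c+e^{i\tau}(z_d-c),\qquad |z_d-c|=|r_d-R+im|. \tag{11}
$$

Along this circle, $g$ equals

$$
G(\tau)=(r_d-R)\sin\tau-m(1-\cos\tau). \tag{12}
$$

**Lemma 3.** *Consider an extremal at a retro-time $0\le\tau\le\tau_s$. If $\beta<\pi/2$, it satisfies (11) and $g=G(\tau)$. If $\beta\ge\pi/2$ and $\tau\le3\pi/2-\beta$, then $g\ge G(\tau)$.*

*Proof.* The first claim follows from Theorem 1(a). For the second, use the terminal frame, where $n=ie^{-i\tau}$ at retro-time $\tau$. The angle between this vector and the evader's final heading is $\omega=\beta-\pi/2+\tau\in[\tau,\pi]$. Apply Lemma 2 to the evader's heading as a function of retro-time. It shows that, among all paths of duration $\tau$ with the given final pose, the right turn has the largest displacement along $n$. The right turn therefore starts from the smallest value of $g$, and that value is $G(\tau)$. ∎

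*Proof of Theorem 1(c).* **Primary extremals.** Take $0<\theta_d<2\phi_d$, so that (11) applies. The center $c$ lies in $\operatorname{int}K$. Its distances to the lines of the right and left edges are, respectively,

$$
m=|c|\sin(\phi_d-\theta_d/2)\quad\text{and}\quad\tilde m=|c|\sin(\phi_d+\theta_d/2),\qquad 0<m<\tilde m .
$$

By (6), $\sigma\le\beta<\phi_d$, so $\tau_s<\pi$ and $G<0$ on $(0,\tau_s]$. If $r_d\le R$ is close enough to $R$, the radius in (11) is less than $\tilde m$, so the circle avoids the line of the left edge. Hence $z\in\operatorname{int}K$ on $(0,\tau_s]$.

These switch states form a two-parameter family. Indeed, a switch state determines $\theta_d$ and the radius in (11), and therefore also $r_d$.

**Tributaries with $\phi_d>\pi/6$.** Here $\theta_d=\pi/2+\phi_d$. First take $r_d=\tau_{US}=0$ and $\nu_e=-1$. Then $\tau_s=\pi-2\phi_d$, and $z=c(1-e^{i\tau})$ has argument $(\theta_d+\tau-\pi)/2$. On $(0,\tau_s]$ this argument increases from $-\kappa$ to $\kappa$, where $\kappa=\pi/4-\phi_d/2<\phi_d$. So $z\in\operatorname{int}K$ on $(0,\tau_s]$, and also $z'(0)\in\operatorname{int}K$.

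By (2), there is a $\delta>0$ such that $z'\in\operatorname{int}K$ on $[0,\delta]$ for all small $r_d$ and $\tau_{US}$. Since $K$ is a convex cone containing $z_d$, this gives $z\in\operatorname{int}K$ on $(0,\delta]$. On $[\delta,\tau_s]$, the inclusion persists for small positive $r_d$ and $\tau_{US}$ by continuity.

**Tributaries with $\phi_d\le\pi/6$.** Put $\tau_0=\pi/2+\phi_d$. Then $\tau_0\le\pi-2\phi_d\le\tau_s$. At $\tau_0$, Lemma 3 gives $g\ge G(\tau_0)=r_d\cos\phi_d\ge0$, so $z\notin\operatorname{int}K$. ∎

## 6 The decision problem

### 6.1 Direction of emanation of the barrier

*Proof of Theorem 1(d).* On the BUP we have $r_d=R$, so $G(\tau)=-m(1-\cos\tau)$.

If $0<\theta_d<2\phi_d$, the claim is the case $r_d=R$ of the argument for primary extremals in Section 5.5.

If $\theta_d\in\{0,2\phi_d\}$, then $\beta<\pi/2$ and $m=0$, so the circle (11) is a single point.

If $2\phi_d<\theta_d\le\pi+2\phi_d$, then $m<0$. Lemma 3 gives $g\ge G(\tau)>0$ for small $\tau>0$. ∎

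This completes the proof of Theorem 1.

### 6.2 States from which the pursuer wins

Because the barrier does not close, [1] leaves open whether the evader can escape from every state. It cannot.

**Proposition 2.** *If the initial state satisfies $0<\theta<2\phi_d$ and $|z-c(\theta)|\le m(\theta)$, the pursuer can keep $z\in K$ forever.*

*Proof.* Let $L$ be the initial value of $\theta$. The pursuer turns right for time $L$ and afterwards uses $\nu_p(t)=\nu_e(t-L)$. This requires only the evader's past motion.

Then $a(t+L)=b(t)$ for all $t\ge0$, so $D=E(t)-P(t+L)$ is constant. Since $P(L)-P(0)=e^{ia(0)}c(L)$, the hypothesis says that $|D|\le m(L)$.

At any time $t$, let $v$ be the outward unit normal of either edge. It makes the angle $\pi/2+\phi_d>L$ with the pursuer's heading. By Lemma 2,

$$
\langle P(t+L)-P(t),v\rangle\le\int_0^L\cos(\pi/2+\phi_d-u)\,du=-m(L).
$$

Hence $\langle E(t)-P(t),v\rangle\le|D|-m(L)\le0$ for both edges. ∎

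This set of states has nonempty interior. By (11), its boundary contains the barrier arcs with $0<\theta_d<2\phi_d$, up to their switch.

## 7 Discussion of the motion strategies

Lemma 1 and rule (9) replace the separate integrations of [1], its numerical search for switches, and its appeal to Isaacs' test for universal surfaces. The apex $r_d=0$ needs no separate derivation. Theorem 1(b), the case $\phi_d\le\pi/6$ of Theorem 1(c), and Proposition 2 are additions. None of them is needed to recover the results of [1].

The formulas also explain two numerical observations in [1]. First, switches on tributaries were seen there for $\phi_d=40^\circ$, which exceeds the threshold $30^\circ$. Second, some primary trajectories were seen to return to the right edge before the switch. For $2\phi_d<\theta_d<\pi/2+\phi_d$, formula (12) vanishes at

$$
\tau=2\arctan\frac{R-r_d}{|m|},
$$

and this is less than $\tau_s$ when $r_d$ is close to $R$.

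Our statement differs from [1] in two details.

- The value $\theta_d=2\phi_d$ is counted there among the barrier trajectories that leave the cone. At that value the two cars share a turning circle, so the reduced state is at rest until the switch.
- The terminal angle of the Universal Surface is printed once in [1] as $\phi_d-\pi/2$. The correct value is $\phi_d+\pi/2$, as used in its simulations.

## 8 Conclusions and future work

Along an extremal of this game, both cars steer according to their side of one fixed line. This gives the strategies near the game's end, the two singular surfaces and the behavior of the barrier in closed form. A direct comparison shows that the strategies form a saddle point near the usable part, away from the apex. Delayed imitation gives the pursuer a winning set with nonempty interior.

Two questions remain. We have not determined how far back in time each extremal stays optimal, and in particular whether it is still optimal at the Transition Surface. We have also not found the pursuer's entire winning set.

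## References

[1] U. Ruiz, A game between two identical Dubins cars: evading a conic sensor in minimum time, arXiv:2406.08637.

[2] R. Isaacs, *Differential Games*, Wiley, 1965.

[3] J.-D. Boissonnat, A. Cérézo, J. Leblond, Shortest paths of bounded curvature in the plane, *J. Intell. Robot. Syst.* 11 (1994), 5–20.

[4] A. W. Merz, The game of two identical cars, *J. Optim. Theory Appl.* 9 (1972), 324–343.

[5] I. Greenfeld, A differential game of surveillance evasion of two identical cars, *J. Optim. Theory Appl.* 52 (1987), 53–79.

[6] J. Lewin, G. J. Olsder, Conic surveillance evasion, *J. Optim. Theory Appl.* 27 (1979), 107–125.

[7] A. Chaudhari, D. Chakraborty, A time-optimal feedback control for a particular case of the game of two cars, arXiv:2001.01414.

[8] U. Ruiz, Minimum-time escape from the conic field of view of a Reeds–Shepp pursuer: classification and game value for a slower or equally fast evader, arXiv:2610.27629.

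[9] U. Ruiz, Minimum-time escape from the conic field of view of a differential-drive pursuer, arXiv:2612.40310.

[10] E. Cockayne, Plane pursuit with curvature constraints, *SIAM J. Appl. Math.* 15 (1967), 1511–1516.

[11] L. Antonyshyn, P. R. Marques de Araujo, S. Givigi, Constant time-delay leader following with neural networks and invariant extended Kalman filters for arbitrary trajectories, arXiv:2606.19227.
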